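\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Transaction Fee Mechanism Design with a Deadline: A Logarithmic Law for User-Funded Inclusion Lists That Can Be Overridden}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Fork-Choice Enforced Inclusion Lists (FOCIL), a briber can censor a transaction by paying the block producer and, in addition, either silencing all $m$ includers or covering the cost $K$ of overriding their lists. Stouka, Ma and Thiery studied how a fee should be split among these parties within one slot. We ask how it should be split when the transaction has $T$ slots in which to be included. We consider all public payment rules funded by the user's fee $f$, with new non-colluding parties in every slot, a fixed $K$, and a briber who can commit to conditional bribes. When the includers are rational, the cost of censorship under every such rule is at most
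\[
fT+K\sum_{\tau=1}^{T}\Big(1-\Big(\frac{\tau}{\tau+1}\Big)^{m}\Big).
\]
An explicit rule attains this value, provided that $K\ln(T+1)$ of the fee is a deposit that can be spent even if the transaction is never included. A single proposer already yields $fT$, so the committee adds only about $Km\ln T$. Without a deposit it adds nothing. We extend the exact formula to committees with publicly known altruistic members. For rational committees, we also determine the optimum for every deposit up to an additive error independent of $T$. Finally, in an $N$-move fraud proof in which parties are paid only for listing or including, a rational committee adds at most $Km(N-1+\ln(T+1))$. This contrasts with the nearly $m$-fold gain known for lists that cannot be overridden.
\end{abstract}

\section{Introduction}

An auction bid, a liquidation or a move in a fraud proof is useful only if it reaches the chain before a deadline. The sender of such a transaction has an advantage over a censor: the sender pays once, while the censor pays in every slot. With one proposer per slot, a fee $f$ and $T$ slots until the deadline, censorship costs $fT$ (cf.\ \cite{BFMS}). Inclusion lists are meant to improve on this benchmark. This paper determines by how much they can do so when the user's fee is the only source of rewards.

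\paragraph{Transaction Fee Mechanisms for FOCIL and overview of \cite{SMT}}
In FOCIL \cite{EIP7805}, each of $m$ includers publishes a list of transactions, and a block producer then builds the block. The producer can leave out a listed transaction at a cost, for instance by filling the block with transactions of its own. We call this an \emph{override} and denote its cost by $K$.

Stouka, Ma and Thiery \cite{SMT} extend the Transaction Fee Mechanism (TFM) framework of Roughgarden \cite{Rough} to this hierarchy. They add an external briber whose offers may depend on the actions of all the parties. Their Double and Single TFMs divide the fee into a committee fee $f_{CM}$ and a block producer fee $f_{BP}$, both due only if the transaction enters the block. They show that bribes above $\min\{mf_{CM},K\}+f_{BP}$ censor a transaction for one slot, and they optimize the split. When $f\ge K/m$, the best split makes this expression equal to $f+K(1-1/m)$.

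\paragraph{Censorship over many slots}
It is tempting to multiply this amount by $T$. Indeed, if lists could not be overridden, a committee could add $mfT$ to the cost of censorship. If includers could not be bribed, it would add $KT$. However, the briber can alternate between the two attacks, and the slots are linked because all rewards come from the same fee. This leads to our question: \emph{how should one fee be divided among the includers and producers of $T$ slots, and how much censorship resistance does the best division buy?}

\subsection{Our results}

We allow every public payment rule that distributes at most $f$ as a function of the entire history. The \emph{deposit} $d\le f$ is the most that the rule distributes when the transaction is never included. Every slot has new, risk-neutral parties who do not collude, and $K$ is fixed. The briber commits to conditional bribes, and the \emph{cost of censorship} is what it must spend in equilibrium, in expectation. Let $q(a)=1-(a/(a+1))^m$. Includers are rational except in the second item below.

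\begin{itemize}
\item \emph{The exact optimum.} Under every rule, the cost of censorship is at most $fT+K\sum_{\tau=1}^Tq(\tau)$. If $d\ge K\ln(T+1)$, a rule that we call the \emph{Binomial TFM} attains this value (Theorems \ref{thm:upper} and \ref{thm:exact}). For $T\ge m$, the sum is at most $m(1+\ln(T/m))$. With $m=16$ and a deadline of one week ($T=50{,}400$), the committee is therefore worth fewer than $145$ overrides, however large the fee.

\item \emph{Altruistic includers.} Suppose that each includer independently, with probability $\eta$, always lists the transaction, and that the briber sees which ones do. Let $h=1-(1-\eta)^m$. The same two theorems hold with $\max\{q(\tau),h\}$ in place of $q(\tau)$. Thus rewards and altruism combine by a maximum, and an optimal rule pays includers only in the last $1/\eta$ slots before the deadline.

\item \emph{Every deposit.} With $d=0$, as in the Double and Single TFMs, paying includers does not raise the cost of censorship (Corollary \ref{cor:nodeposit}). For general $d$ we determine the optimum up to an additive error independent of $T$. For fixed $K$, $m$ and $d>0$, it is $fT+Km\ln T+O(1)$ (Theorem \ref{thm:deposit}).

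\item \emph{Fraud proofs.} Suppose that $N$ transactions must be included one after another, that $d=f$, and that parties are paid only for listing or including. The cost of censorship is then at most $f(T-N+1)/N+Km(N-1+\ln(T+1))$, where the first term is the single proposer value of \cite{BFMS}. We find the exact optimum when $f$ exceeds an explicit threshold (Theorem \ref{thm:moves}).
\end{itemize}

In each of these attacks, censorship is the outcome of the unique subgame perfect equilibrium. The lower bounds hold in all Bayesian Nash equilibria, even if the briber sends private signals. Appendix \ref{app:var} shows that the logarithmic upper bound survives a rising base fee, provided that the override cost reverts between overrides. It also treats hidden types, for which we prove only a weaker bound of order $\sqrt T$ on what rewards can add.

\paragraph{Overview: the attack}
Suppose that $\tau$ slots remain and that an includer can earn a prize $x$ by listing. Silencing this includer costs $x$. Letting it list removes $x$ from the fee, which lowers by $x$ the bribe owed to each of the $\tau$ remaining producers. The briber therefore \emph{asks} each includer to list with probability $1/(\tau+1)$. At these odds, the bribes to the silent includers cancel against the savings on the producers, whatever the prizes are. Only the overrides are left to pay for, and one is needed with probability $q(\tau)$.

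A general rule can make a prize depend on later events. To handle this, the briber answers any disobedience by letting the transaction through in a uniformly random remaining slot. Every deviation payoff is then measured on outcomes in which includers and producers share the same fee.

\paragraph{Overview: the optimal mechanism}
The Binomial TFM pays includers for listing, whether or not the producer then includes the transaction. It offers the whole remaining fee to the current producer. Its prizes depend on the time left and on the number of listers, and are chosen so that every number of listers is equally expensive for the briber.

\section{Other Related Works}

Fox, Pai and Resnick \cite{FPR} measure censorship resistance by the cost of bribery, and show that concurrent proposers can multiply this cost. The idea of paying more to a sole includer than to duplicate includers is theirs, and our prizes have this feature. Saraf et al.\ \cite{Saraf} compare such rules in terms of throughput and resistance to unconditional bribes, for a single block with no party able to override the others. AUCIL \cite{AUCIL} is a different inclusion list design for rational parties.

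Besides \cite{SMT}, the closest work is that of Berger, Felten, Mamageishvili and Sudakov \cite{BFMS}, where a defender with budget $f$ needs $N$ inclusions in $T$ rounds. With one proposer per round, they prove that the attacker wins if and only if its budget is at least $f(T-N+1)/N$. With $m$ includers whose lists are binding, the attacker needs nearly $m$ times as much to win with high probability. They set overrides aside on the ground that consistently full blocks raise the base fee exponentially, so that overrides must be rare. Our results show that rare overrides suffice. The models also differ in other respects: their attacker makes one-round offers out of a budget, while ours commits to a contract and is charged for what it spends.

Spiesberger and Hartenstein \cite{SH} estimate the cost of repeating a one-slot bribe against existing designs. They propose FairFIL, which relies on penalties for omissions and so lies outside our class of rules. Monnot \cite{Monnot} discusses the games that inclusion lists create, including block stuffing. Bribery contracts are studied in \cite{WHF} for temporary censorship and in \cite{KKZ} for attacks on consensus.

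It is well known that promises which are not paid in equilibrium can steer a game. Examples are $k$-implementation \cite{MT}, vote buying \cite{DalBo} and the $P+\epsilon$ attack \cite{Buterin}. Our Lemma \ref{lem:obey} is a sequential form of this idea, and Corollary \ref{cor:nodeposit} is an application of it. The new ingredients are the random requests that make the bribes cancel for every payment rule, and the mechanisms that match the resulting bounds.

\section{Background}

FOCIL's lists are conditional. Attesters reject a block that leaves out a valid listed transaction, unless the block has no room for it. As explained in \cite{SMT}, a producer who wants to omit such a transaction can fill the free space and pay the base fee burnt under EIP-1559, or it can give up its block rewards. We let $K>0$ be the cost of the cheaper option.

Our one-slot game follows Appendix D of \cite{SMT}. The lists and the block have room for the target transaction, processing costs are zero, and nobody crowds the lists by sending fake transactions to the mempool. Fees are stated net of the transaction's own base fee.

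\section{Bribery-aware Transaction Fee Mechanism Design with a Deadline}

A user wants a transaction $t$ to be included within $T$ slots. We number the slots backwards, $\tau=T,\dots,1$, so that $\tau$ counts the slots left, including the current one. Each slot has $m\ge1$ includers and one producer, and all $(m+1)T$ parties are distinct.

\paragraph{Types of the parties}
Producers are rational. Each includer is independently \emph{altruistic} with probability $\eta\in[0,1)$, and rational otherwise. An altruistic includer always lists $t$.

\paragraph{Prior knowledge}
The payment rule and all past actions are public. The types in a slot become known to the parties and to the briber when that slot begins. The protocol cannot verify types, so payments do not depend on them.

\subsection{Phases}

\paragraph{Phase 1} The includers of slot $\tau$ simultaneously decide whether to list $t$. We denote the set of listers by $S_\tau$.

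\paragraph{Phase 2} The producer sees $S_\tau$ and either includes or omits $t$. An omission with $S_\tau\neq\emptyset$ is an override and costs the producer $K$.

\medskip
The game ends when $t$ is included or slot $1$ is over. Its \emph{outcome} $z$ is the sequence of all actions.

\subsection{Payments and Bribes}

\begin{definition}[Payment rule]
A payment rule with fee $f$ and deposit $d\in[0,f]$ assigns to every party $i$ and outcome $z$ a payment $p_i(z)\ge0$. The sum $\sum_ip_i(z)$ is at most $f$ if $t$ is included in $z$, and at most $d$ otherwise.
\end{definition}

A rule may treat includers asymmetrically, reward parties of earlier slots, and change its offers as the deadline approaches. We assume that the protocol records the listers in every slot, including slots in which $t$ is omitted.

\begin{definition}[Bribery scheme]
After seeing the payment rule, the briber commits to a scheme. Before each phase, the scheme may send random public or private signals that depend on the past. At the end, it pays each party $i$ a bribe $\beta_i\ge0$ that depends on the outcome, the types and the signals.
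\end{definition}

\subsection{Utilities and the Cost of Censorship}

A rational party $i$ maximizes the expectation of $p_i+\beta_i-K\cdot\one[i\text{ overrides}]$.

\begin{definition}[Cost of censorship]
The cost of censorship of a payment rule is the infimum of $\E\sum_i\beta_i$ over all schemes and all their Bayesian Nash equilibria in which $t$ is, with probability one, never included. $\OPT(T,f,d)$ is the supremum of this cost over all rules with fee $f$ and deposit $d$.
\end{definition}

This definition lets the briber choose the equilibrium. Our attacks do not need that freedom, as they satisfy the following stronger requirement.

\begin{definition}[Breakable]
A rule is \emph{breakable at cost $c$} if, for every $\epsilon>0$, some scheme with public signals has a unique subgame perfect equilibrium, and in this equilibrium $t$ is never included and $\E\sum_i\beta_i\le c+\epsilon$.
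\end{definition}

\section{FOCIL TFMs with a Deadline}

In this section we describe the optimal mechanism and compare it with those of \cite{SMT}. Table \ref{tab:overview} summarizes the results for one transaction. The formal statements and their proofs are in the appendices.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
Assumptions & $\OPT(T,f,d)-fT$ & Reference\\ \hline
$d\ge K\ln(T+1)$ & $K\sum_{\tau=1}^T\max\{q(\tau),h\}$ & Theorem \ref{thm:exact}\\
$d=0$ & $KhT$ & Corollary \ref{cor:nodeposit}\\
$\eta=0$ and $(m+1)dT\le K$ & $mdT$ & Theorem \ref{thm:deposit}\\
$\eta=0$; $K,m,d>0$ fixed; $T\to\infty$ & $Km\ln T+O(1)$ & Theorem \ref{thm:deposit}
\end{tabular}
\caption{What the committee adds to the single proposer cost $fT$. Here $h=1-(1-\eta)^m$ is the probability that a slot has an altruistic includer.}
\label{tab:overview}
\end{table}

\subsection{Binomial TFM}

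\paragraph{Prizes}
For $a,\kappa>0$, let $\pi_0,\dots,\pi_m$ be the probabilities of the binomial distribution with $m$ trials and success probability $1/(a+1)$. Define
\begin{equation}\label{eq:prize}
y_k(a,\kappa)=\frac{\kappa\,\pi_0\,(\pi_k+\dots+\pi_m)}{a\,k\,\pi_k}\qquad(1\le k\le m),
\end{equation}
and set $y_0=y_{m+1}=0$.

\paragraph{Payment rule of Binomial TFM}
Call slot $\tau$ \emph{paid} if $q(\tau)>h$, that is, if $\eta(\tau+1)<1$. If $k$ includers list $t$ in a paid slot $\tau$, each of them receives $y_k(\tau,K)$, regardless of what happens afterwards. Listers in other slots receive nothing. The producer who includes $t$ receives $f$ minus all the prizes awarded so far. The burning rule of EIP-1559 is unchanged.

For example, let $m=2$, $T=1$ and $\eta=0$. A sole lister receives $3K/8$, and two listers receive $K/8$ each. Beyond $f$, the briber pays $2\cdot 3K/8$ if nobody lists, $K/8+K-3K/8$ if one includer lists, and $K-2\cdot K/8$ if both list. All three amounts equal $3K/4$. For general $m$, the one-slot optimum is $f+K(1-2^{-m})$.

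\paragraph{Properties of Binomial TFM}
The prizes total at most $K\ln(T+1)$, and no rule with the same fee has a higher cost of censorship (Theorem \ref{thm:exact}). In the absence of bribes, listing and including are weakly dominant, since the alternatives earn nothing. As long as capacities do not bind, a fake transaction changes no other transaction's payments and returns at most what its creator pays. The mechanism then has the incentive properties for includers and producers that \cite{SMT} call MCBN and MBBN. We take the user's choice of $f$ and $d$ as given.

\subsection{Double and Single TFM}

The Double and Single TFMs have $d=0$. By Corollary \ref{cor:nodeposit}, they are breakable at cost $f_{BP}T+KhT$, whatever the committee fee. The briber promises to pay for an override whenever $t$ is listed. Rational includers then expect almost nothing from listing, so they can be silenced almost for free and rarely trigger the promise.

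This is consistent with the theorems of \cite{SMT}, which limit the bribes that are \emph{offered}. Those authors also observe that a bribe above $f_{BP}$ creates a Nash equilibrium in which everybody censors. A conditional bribe makes censorship the unique subgame perfect outcome at essentially the same expense.

\section{Conclusion}

When lists can be overridden and all rewards come from the user, money promised to an includer competes with money promised to every remaining producer. In our model, this limits the contribution of a rational committee to about $Km\ln T$ over $T$ slots, and reaching the limit requires paying for listings that do not lead to inclusion. Linear growth needs another ingredient, such as altruistic includers or rewards funded by the override itself (Appendix \ref{app:var}). We leave open the exact optimum with hidden types, as well as rules that give parties private information. Off-chain agreements are outside our model.

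\appendix

\section{Notation and Two Lemmas}

Recall that $q(a)=1-(a/(a+1))^m$ and $h=1-(1-\eta)^m$. The union bound gives
\begin{equation}\label{eq:q}
q(a)\le \frac{m}{a+1}.
\end{equation}
The two lemmas below use only that the game is finite, that each party moves at most once, and that payments are at most $f$. They therefore also apply to the game of Appendix \ref{app:moves}.

\paragraph{Plans}
A \emph{plan} specifies, for every history of actions and types, a distribution over \emph{requests}, that is, actions asked of the parties who move next. Altruists are always asked to list. Given two plans $P,Q$ and a party $i$, consider the following experiment. Requests are drawn from $P$ up to and including the phase in which $i$ moves, and from $Q$ afterwards. Everybody obeys except $i$, who takes the opposite action. Let $Z_i$ be the outcome, and let
\[
X_i=\E\big[p_i(Z_i)\cdot\one[i\text{ is rational and its phase is reached}]\big].
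\]

\begin{lemma}\label{lem:obey}
For all plans $P,Q$ and every $\epsilon>0$, there is a scheme with public signals and a unique subgame perfect equilibrium, in which play follows $P$ and
\[
\E\sum_i\beta_i\le\sum_iX_i+K\cdot\E_P[\text{number of overrides}]+\epsilon .
\]
\end{lemma}

\begin{proof}
Let $\delta=\epsilon/((m+1)T)$. Before each phase, the briber publicly draws the requests. It draws them from $P$ if all earlier requests were obeyed (a $P$-phase), and from $Q$ otherwise (a $Q$-phase). It pays only rational parties who obey.
\begin{itemize}
\item In a $Q$-phase, the bribe is $f+K+\delta$.
\item In a $P$-phase, the bribe of $i$ is $w_i+\delta$, plus $K$ if $i$ overrides. Here $w_i$ is the expectation of $p_i$ when the action of $i$ is reversed, the other actions of this phase are kept as played, and all later requests are drawn from $Q$ and obeyed.
\end{itemize}
We argue by backward induction over the phases. Assume that all later requests are obeyed after every history, and fix any actions of the other parties in the current phase. In a $Q$-phase, obeying yields at least $f+\delta$ and disobeying yields at most $f$. In a $P$-phase, obeying yields at least $w_i+\delta$. Disobeying forfeits the bribe and switches the briber to $Q$, so it yields at most $w_i$ in expectation. Obedience is thus strictly dominant in the current phase, which completes the induction.

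On the equilibrium path every phase is a $P$-phase and everybody obeys. The term $w_i$ therefore contributes exactly $X_i$ to the expected total.
\end{proof}

The bound is linear in $P$, viewed as a mixture of deterministic plans. For $\eta=0$ we may therefore take $P$ to be deterministic, and the bound then holds surely on the equilibrium path.

\paragraph{Charges}
A rule is \emph{immediate} if it pays only includers who list and producers who include, and each payment is determined by the actions up to and including the recipient's phase. Fix such a rule and the history before a slot. Let $u_i(S)$ be the payment to $i\in S$ when the set of listers is $S$, and let $b(S)$ be the producer's payment for including. The \emph{charge} of the slot is
\[
\sum_{i\notin S}u_i(S\cup\{i\})+\one[\text{the producer omits}]\cdot\big(b(S)+K\,\one[S\ne\emptyset]\big),
\]
where the sum is over the includers of the slot. Charges are nonnegative, and a slot that is not reached has charge zero.

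\begin{lemma}\label{lem:charge}
Under an immediate rule, in every Bayesian Nash equilibrium of every scheme, $\E\sum_i\beta_i$ is at least the expected total charge.
\end{lemma}

\begin{proof}
A rational includer $i$ can deviate to always listing. This changes neither the earlier play nor the simultaneous moves of the other includers. Bribes are nonnegative, so the deviation yields at least $u_i(S\cup\{i\})$, while equilibrium play yields $\beta_i+u_i(S)\one[i\in S]$. Take expectations on the event that $i$ is rational and its slot is reached. Since altruists always belong to $S$, it follows that $\E\beta_i$ is at least the expected term of $i$ in the charge.

A producer can deviate to always including, which yields at least $b(S)$. In equilibrium it receives $\beta_i+b(S)$ when it includes, and $\beta_i-K\one[S\neq\emptyset]$ when it omits. Hence $\E\beta_i$ is at least the expectation of the last term of the charge. Summing over all parties proves the lemma.
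\end{proof}

\section{Binomial TFM}

\subsection{An Attack on Every Payment Rule}

\begin{theorem}\label{thm:upper}
For every $\lambda\ge0$, every payment rule with fee $f$ and deposit $d$ is breakable at cost
\[
fT+\lambda d+K\sum_{\tau=1}^T\max\{q(\tau+\lambda),h\}.
\]
\end{theorem}

\begin{proof}
Let $a_\tau=\tau+\lambda\ge1$ and $\rho_\tau=\max\{\eta,1/(a_\tau+1)\}$. We apply Lemma \ref{lem:obey} to the following plans.
\begin{itemize}
\item Both plans ask each rational includer of slot $\tau$ to list independently with probability $(\rho_\tau-\eta)/(1-\eta)$. Counting the altruists, the requested sets $A_T,\dots,A_1$ are independent, and each includer of slot $\tau$ belongs to $A_\tau$ independently with probability $\rho_\tau$.
\item $P$ asks every producer to omit $t$. $Q$ asks the producer of slot $s$ to include $t$ with probability $1/a_s$, independently of everything else.
\end{itemize}
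Under $P$ the transaction is never included, and slot $\tau$ has an override with probability $1-(1-\rho_\tau)^m=\max\{q(a_\tau),h\}$. It remains to show that $\sum_iX_i\le fT+\lambda d$.

For $1\le s\le T$, let $O_s$ be the random outcome with lists $A_T,\dots,A_s$ and inclusion in slot $s$. Let $O_0$ be the outcome with lists $A_T,\dots,A_1$ and no inclusion. We claim that every party $i$ satisfies
\begin{equation}\label{eq:claim}
X_i\le\sum_{s=1}^T\E\,p_i(O_s)+\lambda\,\E\,p_i(O_0).
\end{equation}
Summing \eqref{eq:claim} over $i$ gives the theorem, because the payments total at most $f$ in each $O_s$ with $s\ge1$, and at most $d$ in $O_0$.

\emph{If $i$ is the producer of slot $\tau$}, then $Z_i$ has the law of $O_\tau$, and \eqref{eq:claim} follows.

\emph{If $i$ is an includer of slot $\tau$}, then the set of listers of that slot in $Z_i$ is $A_\tau\triangle\{i\}$. For every set $S$,
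\[
\frac{\Pr[A_\tau\triangle\{i\}=S\text{ and }i\text{ is rational}]}{\Pr[A_\tau=S]}
=\begin{cases}(1-\rho_\tau)/\rho_\tau&\text{if }i\in S,\\[2pt]
(\rho_\tau-\eta)/(1-\rho_\tau)&\text{if }i\notin S.\end{cases}
\]
The first ratio is at most $a_\tau$. The second is zero if $\rho_\tau=\eta$, and otherwise it is at most $1/a_\tau\le a_\tau$. The lists of all other slots keep their law.

From the producer of slot $\tau$ onwards, play follows $Q$. Independently of the lists, $t$ is then included in slot $s\le\tau$ with probability
\[
\frac1{a_s}\prod_{j=s+1}^{\tau}\frac{a_j-1}{a_j}=\frac1{a_\tau},
\]
and it is never included with probability $\lambda/a_\tau$. Payments are nonnegative, so
\[
X_i\le a_\tau\Big(\frac1{a_\tau}\sum_{s=1}^{\tau}\E\,p_i(O_s)+\frac{\lambda}{a_\tau}\,\E\,p_i(O_0)\Big),
\]
which implies \eqref{eq:claim}.
\end{proof}

\begin{corollary}\label{cor:nodeposit}
A rule with $d=0$ that pays the including producer at most $f_{BP}$ is breakable at cost $f_{BP}T+KhT$. Moreover, $\OPT(T,f,0)=fT+KhT$.
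\end{corollary}

\begin{proof}
Use the plans above. A producer has $X_i\le f_{BP}$. An includer of slot $\tau$ is paid only if $t$ is included, so $X_i\le f\tau/(\tau+\lambda)$. Letting $\lambda\to\infty$ in Lemma \ref{lem:obey} gives the first claim. Conversely, the rule that pays all of $f$ to the including producer is immediate. When $t$ is surely censored, its expected total charge is at least $fT+KhT$, and Lemma \ref{lem:charge} applies.
\end{proof}

\subsection{Properties of Binomial TFM}

\begin{lemma}\label{lem:prize}
For $a,\kappa>0$ and $0\le k\le m$, the prizes $y_k=y_k(a,\kappa)$ of \eqref{eq:prize} satisfy
\begin{equation}\label{eq:equal}
(m-k)\,y_{k+1}+\kappa\,\one[k>0]-a\,k\,y_k=\kappa\,q(a)
\end{equation}
and $ky_k\le\kappa\,q(a)/m\le\kappa/(a+1)$.
\end{lemma}

\begin{proof}
Let $R_k=\pi_k+\dots+\pi_m$ and $R_{m+1}=0$. Since $a(k+1)\pi_{k+1}=(m-k)\pi_k$ for $k<m$, we have
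\[
(m-k)y_{k+1}=\frac{\kappa\pi_0R_{k+1}}{\pi_k}\quad(0\le k\le m),\qquad
aky_k=\frac{\kappa\pi_0R_k}{\pi_k}\quad(1\le k\le m).
\]
The left side of \eqref{eq:equal} is therefore $\kappa R_1$ for $k=0$, and $\kappa-\kappa\pi_0$ for $k\ge1$. Both equal $\kappa q(a)$.

The ratio $\pi_{j+1}/\pi_j$ decreases in $j$, so $R_k/\pi_k=\sum_{j=0}^{m-k}\pi_{k+j}/\pi_k$ is nonincreasing in $k$. Hence $ky_k\le y_1=\kappa q(a)/m$. The last inequality is \eqref{eq:q}.
\end{proof}

\begin{theorem}\label{thm:exact}
Let $d^*=\frac Km\sum_{\tau\le T:\,q(\tau)>h}q(\tau)$, which is at most $K\ln(T+1)$. If $f\ge d\ge d^*$, then
\[
\OPT(T,f,d)=fT+K\sum_{\tau=1}^T\max\{q(\tau),h\},
\]
and the Binomial TFM attains this value. If also $\eta=0$, then under the Binomial TFM every equilibrium that censors $t$ with probability $\theta$ has expected bribes of at least $\theta\cdot\OPT(T,f,d)$.
\end{theorem}

\begin{proof}
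The upper bound is Theorem \ref{thm:upper} with $\lambda=0$. By Lemma \ref{lem:prize}, the prizes total at most $d^*\le K\sum_{\tau=1}^T1/(\tau+1)\le K\ln(T+1)$. The Binomial TFM is therefore a valid immediate rule.

Fix an outcome in which $t$ is never included. Let $k_\tau=|S_\tau|$. Let $y_{\tau,k}=y_k(\tau,K)$ in paid slots, and $y_{\tau,k}=0$ in the others. The producer of slot $\tau$ is offered $f-\sum_{s\ge\tau}k_sy_{s,k_s}$, so the prizes of slot $s$ are deducted from exactly $s$ offers. The total charge is thus
\[
fT+\sum_{\tau=1}^T\Big((m-k_\tau)\,y_{\tau,k_\tau+1}+K\,\one[k_\tau>0]-\tau\,k_\tau\,y_{\tau,k_\tau}\Big).
\]
By \eqref{eq:equal}, the term of a paid slot equals $Kq(\tau)$ for every value of $k_\tau$. The term of an unpaid slot is $K\one[k_\tau>0]$. If $t$ is surely censored, every slot is reached and contains an altruist with probability $h$, so this term has expectation at least $Kh$. Lemma \ref{lem:charge} now gives the lower bound.

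If $\eta=0$, all slots are paid, and every censoring outcome has total charge exactly $\OPT(T,f,d)$. All other outcomes have nonnegative charge, which proves the last claim.
\end{proof}

\section{Smaller Deposits}

In this section $\eta=0$. For $n\ge1$ and $D\ge0$, define
\[
\Phi_n(D)=\inf_{\lambda>0}\big\{\lambda D+Km\ln(1+n/\lambda)\big\}.
\]
Since $\ln(1+u)\le u$, we have $\Phi_n(D)\le2\sqrt{KmnD}$.

\begin{theorem}\label{thm:deposit}
Let $\eta=0$ and $0\le d\le f$, and write $\Pi=\OPT(T,f,d)-fT$. Then:
\begin{itemize}
\item[(i)] $\Pi\le mdT$, with equality if $(m+1)dT\le K$;
\item[(ii)] $\Phi_T(d)-(m+1)d-K\big(5+2\ln(m+2)\big)\le\Pi\le\Phi_T(d)$.
\end{itemize}
In particular, for fixed $K$, $m$ and $d>0$, we have $\Pi=Km\ln T+O(1)$ as $T\to\infty$.
\end{theorem}

\begin{proof}
Corollary \ref{cor:nodeposit} covers $d=0$, so assume $d>0$.

\emph{Upper bounds.} For (i), let both plans in Lemma \ref{lem:obey} ask nobody to list and every producer to omit. Then $X_i\le d$ for includers and $X_i\le f$ for producers, and there are no overrides under $P$. For (ii), apply Theorem \ref{thm:upper} and note that $\sum_{\tau=1}^Tq(\tau+\lambda)\le m\ln(1+T/\lambda)$ by \eqref{eq:q}.

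\emph{Rules for the lower bounds.} In slot $\tau$ we offer one prize $x_\tau$, which depends on the past. As in \cite{SMT}, it goes to the lister of smallest order, but here it is paid regardless of inclusion. The including producer receives what remains of $f$. By the count used in Theorem \ref{thm:exact}, a censoring outcome has total charge at least $fT+\sum_\tau c_\tau$, where
\[
c_\tau=mx_\tau\ \text{ if }S_\tau=\emptyset,\qquad c_\tau=K-\tau x_\tau\ \text{ otherwise}.
\]
By Lemma \ref{lem:charge}, it suffices to bound $\sum_\tau c_\tau$ from below on every censoring outcome.

\emph{Lower bound in (i).} Offer the prize $d$ until somebody takes it, and zero afterwards. If nobody ever lists, the sum is $mdT$. If the first listing is in slot $\tau$, the sum is at least $md(T-\tau)+K-\tau d\ge mdT$.

\emph{Lower bound in (ii).} For $D>0$, the infimum defining $\Phi_n(D)$ is attained at $\lambda=n\,\ell(n,D)$, where $\ell=\ell(n,D)>0$ solves $\ell(1+\ell)=Km/(nD)$. Note that $\ell$ decreases in both arguments.

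Let $D$ be the unspent deposit at the start of slot $\tau$. Call the slot \emph{active} if all earlier slots were active, $\tau\ge2$, and $\ell_0:=\ell(\tau-1,D)\le m/2$. Inactive slots offer no prize, so they have $c_\tau\ge0$. An active slot offers
\[
x=\frac{\ell_0D}{m}=\frac{K}{\lambda_0+\tau-1},\qquad\text{where }\lambda_0=(\tau-1)\ell_0 .
\]
Since $x\le D/2$, the deposit stays positive. We track the potential $\Psi_\tau(D)=\Phi_\tau(D)-(m+1)D$.

Consider an active slot. Let $D'$ be the deposit after it, $\ell_1=\ell(\tau-1,D')\ge\ell_0$ and $\lambda_1=(\tau-1)\ell_1$. Substituting $\lambda_1$ in the definition of $\Phi_\tau(D)$ gives
\[
\Phi_\tau(D)-\Phi_{\tau-1}(D')\le\lambda_1(D-D')+Km\ln\frac{\lambda_1+\tau}{\lambda_1+\tau-1}\le\lambda_1(D-D')+mx .
\]
If nobody lists, then $D'=D$ and the potential drops by at most $mx=c_\tau$. Otherwise $D'=D-x$ and the potential drops by at most $(\lambda_1-1)x$, while $c_\tau=(\lambda_0-1)x$. In both cases the drop is at most
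\[
c_\tau+(\lambda_1-\lambda_0)x=c_\tau+K(r-1),\qquad\text{where }r=\frac{1+\ell_1}{1+\ell_0}.
\]

From $D'\ge D/2$ we get $\ell_1(1+\ell_1)\le2\ell_0(1+\ell_0)$. Hence $1\le r\le2$, and so $r-1\le2\ln r$. The value $\ell_1$ of an active slot is at most the value $\ell_0$ of the next active slot. The product of the ratios $r$ is therefore at most the last value of $1+\ell_1$, which is at most $2(1+m/2)=m+2$. Thus the terms $K(r-1)$ total at most $2K\ln(m+2)$.

Now consider the first inactive slot $\tau$, with deposit $D$. Either $\tau=1$ or $\ell_0>m/2$, and in both cases $(\tau-1)D\le4K/m$. It follows that
\[
\Phi_\tau(D)\le2\sqrt{Km(\tau-1)D}+2\sqrt{KmD}\le4K+K+mD,
\]
so $\Psi_\tau(D)\le5K$. Summing the drops gives $\sum_\tau c_\tau\ge\Psi_T(d)-5K-2K\ln(m+2)$, as required.

\emph{Asymptotics.} We have $\Phi_T(d)-Km\ln T=\inf_{\lambda>0}\{\lambda d+Km\ln(1/T+1/\lambda)\}$. This lies between the finite constants $\inf_{\lambda>0}\{\lambda d-Km\ln\lambda\}$ and $d+Km\ln2$.
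\end{proof}

\section{Fraud Proofs}\label{app:moves}

As in \cite{BFMS}, the user now needs $N\le T$ transactions to be included. Each becomes available in the slot after its predecessor is included, and the two phases of a slot concern the currently available transaction. We assume that $\eta=0$, that payments total at most $f$ in every outcome, and that only includers who list and producers who include are paid. The amounts may still depend on the entire outcome.

The state $(\tau,n)$ records the numbers of slots and transactions left. It is \emph{live} if $1\le n\le\tau$. The game ends when $n=0$ or $n=\tau+1$. In the definitions of cost and breakability, censorship now means the second ending. Let
\[
a(\tau,n)=\frac{\tau-n+1}{n},\qquad \omega(\tau,n)=\frac{\tau-n+1}{\tau}.
\]
We write $a$ and $\omega$ when the state is clear. Define $V(\tau,\tau+1)=0$ and, for live states,
\[
V(\tau,n)=\omega\big(q(a)+V(\tau-1,n)\big)+(1-\omega)V(\tau-1,n-1).
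\]
Here and below, terms with the factor $1-\omega=(n-1)/\tau$ are absent when $n=1$.

\begin{theorem}\label{thm:moves}
Under the assumptions of this section, every payment rule is breakable at cost
\[
\frac{T-N+1}{N}\,f+K\,V(T,N),
\]
and $V(T,N)\le m(N-1+\ln(T+1))$. If $f/N\ge K(N-1+\ln(T+1))$, then some rule has exactly the displayed cost of censorship.
\end{theorem}

\begin{proof}
\emph{The attack.} In state $(\tau,n)$, both plans ask each includer to list independently with probability $1/(a+1)=n/(\tau+1)$. The producer is asked to include with probability $(n-1)/\tau$ under $P$, and with probability $n/\tau$ under $Q$. Under $P$ the last transaction is never included, and the expected number of overrides is $V(T,N)$.

Write $P(g)$ and $Q(g)$ for the probabilities of a history $g$ when the plans are obeyed. If $g$ ends in the live state $(\tau,n)$, then
\begin{equation}\label{eq:ratio}
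P(g)=\frac{a(T,N)}{a(\tau,n)}\,Q(g).
\end{equation}
This follows by induction. Between live states, an omission multiplies $P(g)/Q(g)$ by $\frac{\tau-n+1}{\tau-n}=\frac{a(\tau,n)}{a(\tau-1,n)}$, and an inclusion multiplies it by $\frac{n-1}{n}=\frac{a(\tau,n)}{a(\tau-1,n-1)}$.

Let $z$ be an outcome with $p_i(z)>0$, so that $i$ lists or includes in some state $(\tau,n)$. For both roles, the probability that $P$ requests the opposite action is $a(\tau,n)$ times the probability that $Q$ requests this action. Together with \eqref{eq:ratio}, this gives $\Pr[Z_i=z]=a(T,N)\,Q(z)$. Hence
\[
\sum_iX_i=a(T,N)\,\E_Q\sum_ip_i\le a(T,N)f,
\]
and Lemma \ref{lem:obey} gives the first claim.

To bound $V$, continue the producers' draws under $P$ through slot $1$, even if the game has ended. The selected slots form a uniformly random subset of size $N-1$, so the expected value of $n$ in slot $\tau$ is $1+(N-1)\tau/T$. By \eqref{eq:q},
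\[
V(T,N)\le\sum_{\tau=1}^T\frac{m\,(1+(N-1)\tau/T)}{\tau+1}\le m\big(\ln(T+1)+N-1\big).
\]

\emph{The rule.} Let $x$ be the unspent fee in state $(\tau,n)$. If $k$ includers list, each receives $y_k=y_k(a,\omega K)$, which leaves $x'=x-ky_k$. For including, the producer is offered
\[
b=\frac{x'}{n}+(1-\omega)\Delta,\qquad\text{where }\Delta=K\big(V(\tau-1,n-1)-V(\tau-1,n)-\one[k>0]\big).
\]
We check that this rule is valid. By Lemma \ref{lem:prize}, the prizes lower $x/n$ by at most $K/(\tau+1)$. Since $0\le V(\tau-1,\cdot)\le\tau-1$, we have $|\Delta|\le K\tau$. After an inclusion with $n\ge2$, the new ratio is $(x'-b)/(n-1)=x'/n-\Delta/\tau\ge x'/n-K$. Throughout the game, therefore,
\[
\frac xn\ge\frac{x'}n\ge\frac fN-K\ln(T+1)-K(N-n)\ge K(n-1).
\]
It follows that $b\ge x'/n-K(n-1)\ge0$. The last inclusion pays exactly $x'$, so the unspent fee never becomes negative.

\emph{Its cost.} Let $\Psi(\tau,n,x)=a(\tau,n)\,x+KV(\tau,n)$, which vanishes when $n=\tau+1$. Set
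\[
M=ax'+\omega K\big(\one[k>0]+V(\tau-1,n)\big)+(1-\omega)KV(\tau-1,n-1).
\]
If the producer omits, its charge plus the new potential is
\[
b+K\one[k>0]+\frac{\tau-n}{n}\,x'+KV(\tau-1,n)=M .
\]
If it includes and $n\ge2$, its charge is zero and the new potential is
\[
\frac{\tau-n+1}{n-1}(x'-b)+KV(\tau-1,n-1)=ax'-\omega\Delta+KV(\tau-1,n-1)=M .
\]
The includers' charge is $(m-k)y_{k+1}$, and \eqref{eq:equal} with $\kappa=\omega K$ gives $(m-k)y_{k+1}+M=\Psi(\tau,n,x)$. On a censoring outcome, the charge of each slot thus equals the drop in potential. The total charge is $\Psi(T,N,f)$, and Lemma \ref{lem:charge} completes the proof.
\end{proof}

\section{Variations of Our Results}\label{app:var}

We return to a single transaction.

\paragraph{Overrides that raise the base fee}
Let $\eta=0$, and let the override cost $K_\tau\ge0$ depend on the earlier actions, with $K_T=K$. Fix $\sigma>1$ and $0<\alpha\le1$. Assume that $K_{\tau-1}\le\sigma K_\tau$ after an override, and that $K_{\tau-1}\le\alpha K+(1-\alpha)K_\tau$ otherwise. The second condition is an assumption on demand: the cost moves back towards its usual level when blocks are not stuffed. Then every rule is breakable at cost
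\[
fT+\lambda d+2Km\ln(1+T/\lambda),\qquad\text{where }\lambda=m(2\sigma-2+\alpha)/\alpha .
\]

To prove this, use the plans of Theorem \ref{thm:upper} and replace $K$ by $K_\tau$ in the bribes of Lemma \ref{lem:obey}. The bound on $\sum_iX_i$ is unchanged. Under $P$, slot $\tau$ has an override independently of the past, with probability $\nu=q(\tau+\lambda)\le\alpha/(2\sigma-2+\alpha)$. If $\E K_\tau\le2K$, then
\[
\E K_{\tau-1}\le2\nu\sigma K+(1-\nu)(2-\alpha)K\le2K .
\]
By induction, the overrides cost at most $2K\sum_\tau q(\tau+\lambda)\le2Km\ln(1+T/\lambda)$ in expectation.

\paragraph{Hidden types and a briber who never asks for inclusion}
Theorem \ref{thm:upper} uses the briber's knowledge of the types and its commitment to let $t$ through after a disobedience. Without either, we can still show that expected bribes of
\[
fT+KhT+d+2\sqrt{KmdT}+\epsilon
\]
suffice against every rule. We do not claim that this bound is tight.

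Fix $\lambda\ge1$, and let $\rho=\max\{\eta,1/(\lambda+1)\}$ and $\rho'=(\rho-\eta)/(1-\eta)$. After every history, the briber asks each includer to list independently with probability $\rho'$, and asks each producer to omit. It pays all obedient parties as in a $P$-phase of Lemma \ref{lem:obey}, with $w_i$ computed for the continuation in which rational parties obey these requests. Past types do not affect this continuation. The same induction therefore shows that rational parties obey in every perfect Bayesian equilibrium.

Each includer then lists with probability $\rho$. It is bribed for not listing with probability $1-\rho\le\lambda\rho$. It is bribed for listing with probability $\rho'$, which is zero if $\rho=\eta$, and otherwise at most $1/(\lambda+1)\le\lambda(1-\rho)$. Its expected bribe is thus at most $\delta$ plus $\lambda$ times its expected equilibrium payment, and these payments total at most $d$. Each producer has $w_i\le f$. Altogether, the expected bribes are at most
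\[
fT+\lambda d+KT\max\{q(\lambda),h\}+\epsilon\le fT+KhT+\lambda d+KmT/\lambda+\epsilon .
\]
Take $\lambda=\max\{1,\sqrt{KmT/d}\}$, or let $\lambda\to\infty$ if $d=0$.

\paragraph{Funding prizes from the override}
The logarithmic law depends on the user being the only source of rewards. Let $\eta=0$ and $f\ge K/m$. Suppose that the protocol collects the cost $K$ of every override and may use it to pay the prizes of that slot. In every slot, offer each of $k$ listers $y_k(1,K)$ and offer the producer $f-ky_k(1,K)$. The user funds the prizes only in the slot in which $t$ is included.

By Lemma \ref{lem:prize}, the prizes of a slot total at most $K/m$, and every slot in which $t$ is omitted has charge $f+K(1-2^{-m})$. By the proof of Lemma \ref{lem:charge}, the cost of censorship is at least $fT+KT(1-2^{-m})$. Redirecting at most a $1/m$ share of each override's cost therefore restores linear growth. This changes the burning rule of EIP-1559, and it does not apply when the producer overrides by giving up its block.

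\end{document}
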